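# A Short Proof of Conditional Coverage for Missing Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the coverage guarantee of *pro-CP*, the procedure of Lee, Dobriban and Tchetgen Tchetgen for predictive inference on multiple outcomes missing at random. Their main theorem gives bin-conditional coverage of at least $1-\alpha-\varepsilon$ when the features are binned by propensity score $\varepsilon$-discretization. We give a short, self-contained proof based on one observation: swapping two datapoints in the same bin changes the joint density by a factor of at most $1+\varepsilon$. The proof needs no preliminary theorem for discrete features, no auxiliary exchangeable sample and no total variation bound. It yields the stronger level $1-\alpha-\alpha\varepsilon$ and also covers estimated propensity scores. A refinement shows that the exact worst-case level is $(1-\alpha)/(1+\alpha\varepsilon)$.

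## 1 Introduction

Suppose that we observe labeled calibration data $(X_i,Y_i)_{i=1}^n$ and test features $(X_j)_{j=n+1}^{n+m}$, and want prediction sets $\widehat C(X_j)$ for the $m$ missing outcomes. Two difficulties take this problem outside the scope of standard conformal prediction (Vovk et al., 2005):

1. Missingness may depend on the features, so the two samples need not have the same distribution.
2. Coverage may be required given information about the test features, and not only on average over them.

Lee, Dobriban and Tchetgen Tchetgen (2024), henceforth LDT, address both. They assign each feature $X_i$ to a bin $B_i$, within which the odds of the propensity score vary by a factor of at most $1+\varepsilon$. They then pool the calibration scores of all bins into one weighted quantile. Their main theorem states that the resulting procedure, pro-CP, satisfies

$$
\mathbb E\left[\frac1m\sum_{j=n+1}^{n+m}\mathbf 1\{Y_j\in\widehat C(X_j)\}\;\middle|\;B_{n+1},\dots,B_{n+m}\right]\ge 1-\alpha-\varepsilon\quad\text{almost surely.}\tag{1}
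$$

This is the theorem headed "Coverage of pro-CP", which is Theorem 1 in the December 2026 revision of their paper.

The obstacle to proving (1) is that binning does not preserve the missing at random assumption, so the datapoints in a bin are not exchangeable. LDT overcome it in three stages. First, they prove a theorem for exactly exchangeable bins, by drawing a random test index and counting bin-preserving permutations. Second, they bound the total variation distance between the laws of observed and missing scores in a bin. Third, they apply the first result to a hypothetical exchangeable sample, and use the second to transfer the conclusion to the actual sample.

We show that all three stages can be replaced by one change of variables. Exchangeability would serve only to show that the points in a bin are *equally* likely to exceed a certain threshold. It is enough that they are equally likely *up to a factor* $1+\varepsilon$, and this can be read off the joint density.

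### 1.1 Main contributions

1. **A short proof of the coverage of pro-CP.** We bound the conditional miscoverage by $(1+\varepsilon)\alpha$ (Theorem 1 and Corollary 1). This implies (1) for the same procedure under the same assumptions. The complete proof, in Appendix A.1, uses only Bayes' rule, the definition of a quantile and a swap of two coordinates.

2. **One argument for several guarantees.** The results of LDT for estimated propensity scores, partitioned test sets and discrete features follow from the same argument (Corollary 2 and Remarks 1 and 2).

3. **The exact worst-case level.** Applying the swap to a different function gives the coverage level $(1-\alpha)/(1+\alpha\varepsilon)$, which cannot be improved uniformly in $n$ (Theorem 2). This refinement is not needed for (1).

### 1.2 Problem setting

Let $X\in\mathcal X$ be the feature, $Y\in\mathcal Y$ the outcome, and $A\in\{0,1\}$ the indicator that $Y$ is observed. Outcomes are missing at random, so $Y$ and $A$ are independent given $X$. Put $N=n+m$, where $m\ge1$, and let $T=\{n+1,\dots,N\}$ be the set of test indices. The datapoints $Z_i=(X_i,Y_i)$ are independent, with

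$$
Z_i\sim P_{X\mid A=1}\times P_{Y\mid X}\quad(i\le n),\qquad Z_j\sim P_{X\mid A=0}\times P_{Y\mid X}\quad(j\in T).\tag{2}
$$

As in LDT, the propensity score $p(x)=\mathbb P\{A=1\mid X=x\}$ lies in $(0,1)$ for all $x$. We denote the odds of missingness by

$$
r(x)=\frac{1-p(x)}{p(x)}.
$$

We fix a level $\alpha\in(0,1)$ and a measurable score function $s:\mathcal X\times\mathcal Y\to\mathbb R$, and write $S_i=s(X_i,Y_i)$. Ties among the scores are allowed. Functions fitted on independent data are treated as fixed, by conditioning on those data.

### 1.3 Related work

The only earlier proof of (1) that we know is that of LDT. Its first stage draws on hierarchical conformal prediction (Lee, Barber and Willett, 2023) and on inference under group symmetries (Dobriban and Yu, 2023). The main text of the December 2026 revision still describes a proof through a hypothetical distribution and a total variation lemma.

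The ingredients of our argument have precedents. Comparing the conformal threshold with a quantile that includes the unobserved scores is standard, and LDT use this step too. The product form of the joint density under covariate shift is the weighted exchangeability of Tibshirani et al. (2019). Barber et al. (2023) swap a test point with a calibration point and measure the effect in total variation. Their Appendix C also gives a multiplicative bound under Huber contamination.

The closest argument is the proof of Theorem 4.1 of Bhattacharyya and Barber (2024). For a different procedure, they swap points within a group and average against group weights, assuming that calibration and test points have the same law in each group. What we add is that, for pro-CP, the swap can be made directly under the shifted law (2), at the cost of a single odds ratio.

Bounding odds ratios within strata by a constant $\Gamma$ goes back to the sensitivity model of Rosenbaum (1987). Expressions of the form $\Gamma t/(1-t+\Gamma t)$, as in Theorem 2, are familiar from that literature. Jin et al. (2021) and Yin et al. (2021) use likelihood ratio bounds to construct robust conformal sets for a single test point.

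### 1.4 Notations

Let $[N]=\{1,\dots,N\}$ and $B_{1:N}=(B_1,\dots,B_N)$, and let $\delta_v$ be the point mass at $v$. For a distribution $P$ on $\mathbb R\cup\{+\infty\}$, put
$$
Q_{1-\alpha}(P)=\inf\{t\in\mathbb R:P((-\infty,t])\ge1-\alpha\},
$$
with $\inf\emptyset=+\infty$. Sums over $k$ run over the bins that contain at least one datapoint.

## 2 Main results

### 2.1 The procedure and the inferential target

Let $b:\mathcal X\to\mathbb Z$ be a measurable binning map, and let $B_i=b(X_i)$. Define

$$
I_k=\{i\in[N]:B_i=k\},\qquad N_k=|I_k|,\qquad N_k^0=|I_k\cap T|,\qquad w_i=\frac{N_k^0}{mN_k}\quad(i\in I_k).
$$

Each bin thus receives its share $N_k^0/m$ of the test set and divides it equally among its members, so the weights sum to one. The prediction set is

$$
\widehat C(x)=\{y\in\mathcal Y:s(x,y)\le\hat q\},\qquad
\hat q=Q_{1-\alpha}\Bigg(\sum_{i=1}^n w_i\delta_{S_i}+\sum_{j\in T}w_j\delta_{+\infty}\Bigg).\tag{3}
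$$

The mass at $+\infty$ equals $\frac1m\sum_k (N_k^0)^2/N_k$. The pro-CP procedure of LDT is (3) with *propensity score $\varepsilon$-discretization*,

$$
b(x)=\left\lfloor\log_{1+\varepsilon}\frac{p(x)}{1-p(x)}\right\rfloor,\qquad\varepsilon>0.\tag{4}
$$

Our target is the conditional expectation of the miscoverage proportion

$$
\mathrm{Err}=\frac1m\sum_{j\in T}\mathbf 1\{Y_j\notin\widehat C(X_j)\}=\frac1m\sum_{j\in T}\mathbf 1\{S_j>\hat q\}.
$$

### 2.2 Conditional coverage control with pro-CP

We need only one property of the bins: for some $\Gamma\in[1,\infty)$,

$$
r(x)\le\Gamma\,r(x')\quad\text{whenever }b(x)=b(x').\tag{5}
$$

**Theorem 1 (Bounded odds within bins imply coverage).** *Under the model (2) and condition (5), the prediction set (3) satisfies*
$$
\mathbb E[\mathrm{Err}\mid B_{1:N}]\le\Gamma\alpha\quad\text{almost surely.}
$$

The idea is as follows. Let $q$ be the weighted quantile of all $N$ scores, observed or not. The scores above $q$ have total weight at most $\alpha$. Swapping two members of a bin leaves $q$ unchanged and multiplies the joint density by at most $\Gamma$. A test point is therefore at most $\Gamma$ times as likely to exceed $q$ as any other member of its bin. Averaging this comparison produces exactly the weights $w_i$.

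The bins (4) satisfy (5) with $\Gamma=1+\varepsilon$. Taking the expectation over $B_{1:n}$ gives the main theorem of LDT, with a smaller error term.

**Corollary 1 (Coverage of pro-CP).** *Suppose that $0<p(x)<1$ for all $x$. Then pro-CP satisfies*
$$
\mathbb E[1-\mathrm{Err}\mid (B_j)_{j\in T}]\ge1-\alpha-\alpha\varepsilon\ge1-\alpha-\varepsilon\quad\text{almost surely.}
$$

**Remark 1 (Partitioning the test set).** LDT also apply (3) separately to the blocks $U_1,\dots,U_L$ of a partition of $T$. Suppose that the partition is determined by $B_{1:N}$ and by randomness independent of the data. Given these, the datapoints are independent, and the law of each $Z_i$ depends on the conditioning only through $B_i$. Theorem 1 therefore applies to each block. Averaging with weights $|U_\ell|/m$ gives the same bound $\Gamma\alpha$.

**Remark 2 (Discrete features).** For discrete features, LDT group the indices by feature value. They assume only that, given $X_{1:N}$, the joint law of the outcomes is invariant under permutations within groups. If we condition on $X_{1:N}$ in place of the bins in Appendix A.1, this assumption gives the swap inequality (8) directly, with $\Gamma=1$. The last display of that proof then gives their feature-conditional coverage level $1-\alpha$.

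### 2.3 Inference with an estimated propensity score

Suppose that (4) is computed from a fixed estimate $\hat p:\mathcal X\to(0,1)$. Put $\hat r=(1-\hat p)/\hat p$ and $\eta=\sup_x|\log(r(x)/\hat r(x))|$, and assume $\eta<\infty$, since otherwise the bound below is vacuous. For $x$ and $x'$ in the same bin,

$$
r(x)\le e^{\eta}\hat r(x)\le e^{\eta}(1+\varepsilon)\hat r(x')\le e^{2\eta}(1+\varepsilon)r(x').
$$

Thus Theorem 1 applies with $\Gamma=e^{2\eta}(1+\varepsilon)$.

**Corollary 2.** *Let $\delta=e^{2\eta}-1$. Then pro-CP based on $\hat p$ satisfies*
$$
\mathbb E[1-\mathrm{Err}\mid (B_j)_{j\in T}]\ge1-\alpha-\alpha(\varepsilon+\delta+\varepsilon\delta)\quad\text{almost surely.}
$$

The corresponding level in LDT is $1-\alpha-(\varepsilon+\delta+\varepsilon\delta)$.

### 2.4 The optimal coverage level

A swap matters only when exactly one of the two scores exceeds the threshold. Paying the factor $\Gamma$ only on that event gives the best constant.

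**Theorem 2 (Worst-case coverage).** *Under the assumptions of Theorem 1,*
$$
\mathbb E[\mathrm{Err}\mid B_{1:N}]\le\frac{\Gamma\alpha}{1-\alpha+\Gamma\alpha}\quad\text{almost surely.}
$$
*In particular, pro-CP with a known propensity score has bin-conditional coverage at least $(1-\alpha)/(1+\alpha\varepsilon)$. For any fixed $m$, $\alpha$ and $\varepsilon$, no larger level holds for all $n$, all distributions and all score functions.*

For the values $\alpha=0.2$ and $\varepsilon=0.1$ used in the experiments of LDT, the bound (1) guarantees coverage $0.70$. Corollary 1 guarantees $0.78$, and the exact worst case is $0.8/1.02\approx0.784$. By Theorem 2, running pro-CP at level $\alpha=\alpha'/(1+\varepsilon(1-\alpha'))$ guarantees any desired coverage $1-\alpha'$.

## 3 Discussion

The swap accounts for both design choices in pro-CP. The bins control the odds of the propensity score, and a ratio of these odds is the cost of a swap. The weights are constant within bins, so a swap does not move the pooled quantile. Since only two points move at a time, the cost does not grow with $n$ or $m$.

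Some questions remain. The example behind Theorem 2 lets $n\to\infty$, so the worst case at a fixed sample size may be more favorable. Corollary 2, like the result it strengthens, requires uniform accuracy of the estimated log-odds. It does not settle the question of LDT whether a doubly robust bound is available.

## Appendix A. Proofs

### A.1 Proof of Theorem 1

Fix a value of $B_{1:N}$ of positive probability, and let $G\subset(\mathcal X\times\mathcal Y)^N$ be the event that it occurs. This fixes the sets $I_k$ and the weights $w_i$. Let $q=Q_{1-\alpha}\big(\sum_{i=1}^Nw_i\delta_{S_i}\big)$. Moving mass to $+\infty$ cannot lower a quantile, and at most mass $\alpha$ lies strictly above a $(1-\alpha)$-quantile. Hence, on $G$,

$$
q\le\hat q\qquad\text{and}\qquad\sum_{i=1}^Nw_i\mathbf 1\{S_i>q\}\le\alpha.\tag{6}
$$

By Bayes' rule, $dP_{X\mid A=0}/dP_{X\mid A=1}$ is proportional to $r$. So, with respect to $\mu=(P_{X\mid A=1}\times P_{Y\mid X})^{\otimes N}$, the data have density

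$$
f(z)=c\prod_{l\in T}r(x_l),\tag{7}
$$

where $c$ is a constant.

Take $j\in I_k\cap T$ and $i\in I_k$, and let $\tau$ swap the coordinates $z_i$ and $z_j$. The map $\tau$ preserves $\mu$ and $G$, and it preserves $q$ because $w_i=w_j$. It leaves the product (7) unchanged if $i\in T$, and otherwise replaces the factor $r(x_j)$ by $r(x_i)$. By (5), $f\circ\tau\le\Gamma f$ on $G$. Substituting $z\mapsto\tau z$ therefore gives

$$
\mathbb P\{S_j>q\mid G\}=\frac1{\mathbb P(G)}\int_{G\cap\{S_i>q\}}f\circ\tau\,d\mu\le\Gamma\,\mathbb P\{S_i>q\mid G\}.\tag{8}
$$

Average (8) over $i\in I_k$, sum over $j\in T$, and use (6) at both ends:

$$
\mathbb E[\mathrm{Err}\mid G]
\le\frac1m\sum_{j\in T}\mathbb P\{S_j>q\mid G\}
\le\Gamma\sum_k\sum_{i\in I_k}\underbrace{\frac{N_k^0}{mN_k}}_{=\,w_i}\mathbb P\{S_i>q\mid G\}
\le\Gamma\alpha.\qquad\blacksquare
$$

### A.2 Proof of Theorem 2

*The bound.* Keep the notation of Appendix A.1, and write $\mathbb E_G$ for expectation given $G$. The substitution used in (8) shows that

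$$
\mathbb E_G[H]\le\Gamma\,\mathbb E_G[H\circ\tau]\quad\text{for every measurable }H\ge0.\tag{9}
$$

Define

$$
M_i=\mathbf 1\{S_i>q\},\qquad V_k=\frac1{N_k}\sum_{i\in I_k}M_i,\qquad D_k=1-V_k+\Gamma V_k,\qquad g(t)=\frac{\Gamma t}{1-t+\Gamma t}.
$$

Fix $j\in I_k\cap T$. For $i\in I_k$, the swap $\tau$ exchanges $M_i$ and $M_j$ and preserves $D_k\ge1$. Applying (9) to $H=M_j(1-M_i)/D_k$ and averaging over $i\in I_k$, we obtain

$$
\mathbb E_G\left[\frac{M_j(1-V_k)}{D_k}\right]\le\mathbb E_G\left[\frac{\Gamma V_k(1-M_j)}{D_k}\right].
$$

Adding $\mathbb E_G[\Gamma V_kM_j/D_k]$ to both sides gives $\mathbb E_G[M_j]\le\mathbb E_G[g(V_k)]$. Since $g$ is concave and increasing on $[0,1]$, Jensen's inequality and (6) yield

$$
\mathbb E_G[\mathrm{Err}]\le\mathbb E_G\Bigg[\sum_k\frac{N_k^0}{m}g(V_k)\Bigg]\le\mathbb E_G\Bigg[g\Bigg(\sum_{i=1}^Nw_iM_i\Bigg)\Bigg]\le g(\alpha).
$$

For $\Gamma=1+\varepsilon$, we have $1-g(\alpha)=(1-\alpha)/(1+\alpha\varepsilon)$.

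*Sharpness.* Fix $a\in(0,\alpha)$ and $\gamma\in(1,1+\varepsilon)$. Let $\mathcal X=\mathcal Y=\{0,1\}$, $Y=X$ and $s(x,y)=y$, and set $p(1)=1/2$ and $p(0)=\gamma/(1+\gamma)$. Give the points $1$ and $0$ probabilities proportional to $a/p(1)$ and $(1-a)/p(0)$. By Bayes' rule,

$$
\mathbb P\{X=1\mid A=1\}=a,\qquad\mathbb P\{X=1\mid A=0\}=\frac{\gamma a}{1-a+\gamma a}.
$$

Both points lie in bin $0$ of (4). Conditioning on the bins is therefore vacuous, and every weight equals $1/N$.

We have $\hat q=0$ exactly when at least $(1-\alpha)(n+m)$ calibration scores equal zero. This event is independent of the test data. Since $1-a>1-\alpha$, its probability tends to one as $n\to\infty$, by the law of large numbers. On this event, every test point with $X_j=1$ is miscovered. Hence

$$
\liminf_{n\to\infty}\mathbb E[\mathrm{Err}]\ge\frac{\gamma a}{1-a+\gamma a}.
$$

As $a\uparrow\alpha$ and $\gamma\uparrow1+\varepsilon$, the right side tends to $(1+\varepsilon)\alpha/(1+\alpha\varepsilon)$, which matches the upper bound. $\blacksquare$
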